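# Deterministically estimating frequencies in streams of any length

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector $f\in\mathbb Z^n$ receives unit insertions and deletions, and we must estimate every coordinate to within $\epsilon\|f\|_p$. Ganguly determined the deterministic space complexity of this problem, up to poly-logarithmic factors, for algorithms that must be correct on all streams, however long. We determine it for streams with at most $L$ updates whose frequencies never exceed $m$ in absolute value. For every fixed $1\le p<\infty$, every $\epsilon\le 1/2$ and all $n,m,L$, it is

$$\min\Big\{n,\ L,\ (m/\epsilon)^p,\ (L/\epsilon)^{\frac p{p+1}},\ \epsilon^{-2}\min\big\{n,\ (m/\epsilon)^p,\ (\epsilon L)^{\frac p{2p-1}}\big\}^{2-2/p}\Big\}$$

bits, up to a factor $O(\log n\log(nm))$. In particular, for $1<p<2$ the optimal exponent of the stream length is $(2p-2)/(2p-1)$. The lower bound loses no logarithmic factor. For one pass it holds even if frequencies stay non-negative. If negative frequencies are allowed, it extends to zero-error randomized algorithms, and to $P$ passes at the cost of a factor $P$.

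## 1 Introduction

A data stream over $[n]=\{1,\dots,n\}$ is a sequence of updates $\pm e_i$, where $e_1,\dots,e_n$ are the standard unit vectors. Its frequency vector $f$ is the sum of the updates. The problem $\mathrm{ApproxFreq}_p(\epsilon)$ asks for a vector $\hat f$ with

$$\|\hat f-f\|_\infty\le\epsilon\|f\|_p .$$

An *$(m,L)$-stream* has at most $L$ updates, and the frequency vector of each of its prefixes lies in $[-m,m]^n$. It is *strict* if all these vectors are non-negative.

**Review of bounds for $\mathrm{ApproxFreq}_p(\epsilon)$.** Ganguly [4] proved a deterministic lower bound of $\Omega(n\log m)$ bits for $p\ge2$ and $\epsilon\le1/8$. For $1\le p<2$ and $\epsilon$ of order at least $n^{1/2-1/p}$, he proved $\Omega(\epsilon^{-2}n^{2-2/p}\log m)$. He matched both bounds up to poly-logarithmic factors, and the sketches of Nelson, Nguyen and Woodruff [12] reduce those factors.

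These lower bounds use a reduction to path-independent automata [3], which needs the algorithm to be correct on streams of unrestricted length. Kallaugher and Price [8] showed that such assumptions can change the complexity of a problem. Reductions to linear sketches are also known for streams of sufficiently large polynomial length [6, 7].

For short streams, the closest work is by Kamath, Price and Woodruff [9]. They find $\ell_2$ heavy hitters in strict streams deterministically with $O((L/\epsilon)^{2/3})$ words. They also prove a lower bound of $\Omega(n^{1-1/p}/\epsilon)$ bits for $n^{-1/p}<\epsilon<1/2$, already for insertions alone. For $p=2$ and $L=O(n)$, this leaves a gap between $n^{1/2}$ and $n^{2/3}$.

**Contributions.** We find the joint dependence on $n,m,L$ and $\epsilon$ for every $p$. Throughout, $1\le p<\infty$ is fixed, and constants may depend on $p$. We assume that $0<\epsilon\le1/2$ and that $n\ge2$ and $m,L\ge1$ are integers. Define

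$$k_1=\min\big\{n,\ L,\ (m/\epsilon)^p,\ (L/\epsilon)^{\frac p{p+1}}\big\},\qquad n_*=\min\big\{n,\ (m/\epsilon)^p,\ (\epsilon L)^{\frac p{2p-1}}\big\},$$

$$k=\min\{k_1,\ \epsilon^{-2}n_*^{2-2/p}\}.$$

We have $k\ge1$. Comparing exponents shows that $k=k_1$ when $p\ge2$.

**Theorem 1.** *The following hold for $\mathrm{ApproxFreq}_p(\epsilon)$.*

*(a) A deterministic one-pass algorithm that is correct on all strict $(m,L)$-streams needs $\Omega(k)$ bits.*

*(b) A deterministic or zero-error $P$-pass algorithm that is correct on all $(m,L)$-streams needs $\Omega(k/P)$ bits.*

*(c) There is a deterministic one-pass algorithm for all $(m,L)$-streams that uses $O(k\log n\log(nm))$ bits. If $p\ge2$ or $n\le k^{O(1)}$, then $O(k\log(nm))$ bits suffice.*

For example, take $p=3/2$, constant $\epsilon$ and $m=L=n$. The bounds of [9] and [4] place the complexity between $n^{1/3}$ and $\tilde O(n^{2/3})$. By Theorem 1 it is $\tilde\Theta(n^{1/2})$.

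The theorem also locates the point where Ganguly's bound takes effect. For $1<p<2$ and $\epsilon\ge n^{1/2-1/p}$, we have $k=\epsilon^{-2}n^{2-2/p}$ exactly when

$$m\ge\epsilon n^{1/p}\quad\text{and}\quad L\ge n^{2-1/p}/\epsilon .$$

The same proof gives the factor $\log m$ of [4] on streams of polynomial length, and extends it to several passes.

**Theorem 2.** *Let $\Phi=\min\{n,\epsilon^{-2}n^{2-2/p}\}$, and suppose that $\mu=\min\{m,L\}\ge n^7$. Then the bounds in Theorem 1(a) and (b) can be replaced by $\Omega(\Phi\log\mu)$ and $\Omega(\Phi\log\mu/P)$. For $p>1$, one deterministic pass with $O(\Phi\log\mu)$ bits suffices.*

The lower bounds do not pass through linear sketches. We cut the stream into rounds, and alter the rounds without changing the algorithm's state at their ends. The alterations steadily increase one coordinate. They also disturb the other coordinates, but we couple the rounds so that most of the disturbance telescopes. The use of a stationary Gaussian to stop errors from accumulating is in the spirit of the discrepancy walk of Liu, Sah and Sawhney [10].

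For $1<p<2$ there is a second difficulty. The stream is so short that a round can touch only a small part of the domain. We must choose these parts so that they all contain the target coordinate and otherwise overlap little.

**Organization.** Section 2 fixes the model and recalls three inequalities. Section 3 proves the lower bounds and Section 4 the upper bounds. One entropy calculation is left to the Appendix.

## 2 Review: Automata and Information Inequalities

An $S$-bit algorithm is an automaton with at most $2^S$ states whose output is a function of its final state. The transition and output functions are arbitrary. They may depend on $n,m,L,p,\epsilon$ and on the number of the current pass. As in [4], the output is not charged to the space.

A *zero-error* algorithm is a distribution over automata that may also output "fail". On each admissible stream it fails with probability at most $1/2$ and is otherwise correct. No estimate is valid for both $f=0$ and $f=e_1$, so $S\ge1$ in all cases.

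The *density* of a subset of a finite set is its relative size. We write $z_{-i}$ for the vector $z$ with coordinate $i$ set to zero. Entropy $H$, discrete or differential, and relative entropy $\mathrm{KL}$ use natural logarithms.

Let $X$ be uniform on a finite set $A\subset\mathbb R^I$, and let $G$ be an independent standard Gaussian vector. For $\sigma>0$, let $u$ be the probability density of $X+\sigma G$. The normalized Fisher information in direction $i\in I$ is

$$J_i(A,\sigma)=\sigma^2\int\frac{(\partial_iu)^2}{u}.$$

We use the following published facts.

- *Pinsker's inequality* [2]. Total variation distance is at most $\sqrt{\mathrm{KL}/2}$.
- *De Bruijn's identity* [2]. We have $\frac{d}{d\ln\sigma}H(X+\sigma G)=\sum_{i\in I}J_i(A,\sigma)$.
- *Talagrand's inequality* [13]. Every random vector $V$ in $\mathbb R^I$ can be coupled with a standard Gaussian $G$ so that $\mathbb E\|V-G\|_2^2\le2\,\mathrm{KL}(V\|G)$.

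## 3 Lower bounds for $\mathrm{ApproxFreq}_p$

Let $K,Q,R\ge1$ and $M\ge2$ be integers. Arrange $N=KQ$ items as pairs $(t,a)\in[K]\times[Q]$, and call $t$ the *row* of the item. A *block* is an element $\omega=(b,x)$ of

$$\mathcal U=[Q]^K\times\{0,\dots,M-1\}^K .$$

Its *pattern* $b$ selects one item from each row, and its frequency vector is $f(\omega)=\sum_t x_te_{(t,b_t)}$. A *difference* of sets $A_1,\dots,A_R\subseteq\mathcal U$ is a vector

$$z=\sum_{j=1}^R\big(f(\omega_j)-f(\omega_j')\big),\qquad \omega_j,\omega_j'\in A_j .$$

For non-empty sets, write the density of $A_j$ as $2e^{-D_j}$. We call $D=\frac1R\sum_jD_j$ their *deficiency*.

**Lemma 1.** *Suppose that $N\le n$, $R(M-1)\le m$ and $2RK(M-1)\le L$. Take an $S$-bit algorithm as in Theorem 1(a), with $P=1$, or as in Theorem 1(b). Then there are sets $A_1,\dots,A_R$ of deficiency $D\le3PS$ whose differences all satisfy*

$$|z_i|\le4\epsilon\|z_{-i}\|_p\quad\text{for every } i. \tag{1}$$

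*Proof.* Vectors are inserted or deleted by unit updates in a fixed order. The hypotheses make every stream below an $(m,L)$-stream.

In case (a), insert $f(\omega_1),\dots,f(\omega_R)$ and record the state after each block. The tuples with a given record form a product $A_1\times\dots\times A_R$. For some record this product has density at least $2^{-RS}$.

Two tuples in the product, with total frequency vectors $f$ and $f'$, reach the same state. Continue both streams by deleting the coordinate-wise minimum of $f$ and $f'$. The resulting streams are strict and have the same output. Their frequency vectors are the positive and negative parts $z^+$ and $z^-$ of $z=f-f'$. Hence

$$|z_i|\le\epsilon(\|z^+\|_p+\|z^-\|_p)\le\epsilon|z_i|+2\epsilon\|z_{-i}\|_p ,$$

and (1) follows because $\epsilon\le1/2$.

In case (b), round $j$ inserts $f(\omega_j)$ and then deletes $f(\omega'_j)$. Call the stream *diagonal* if $\omega_j=\omega'_j$ for all $j$. There are finitely many $(m,L)$-streams, so we can fix an automaton that errs on none of them and fails on at most half of the diagonal tuples. Record its state after each of the $2R$ segments in each pass. Some record with output $0$ is shared by a fraction at least $2^{-2RPS-1}$ of the diagonal tuples.

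Let $A_j$ be the set of blocks whose insertion and deletion both make the recorded transitions of round $j$, in every pass. The diagonal tuples with this record form $\prod_jA_j$. Every stream with $\omega_j,\omega_j'\in A_j$ for all $j$ has this record too, and so has output $0$. Thus $|z_i|\le\epsilon\|z\|_p$, which implies (1).

In both cases $\prod_j2e^{-D_j}\ge2^{-3RPS}$. Therefore $D\le(3PS+1)\ln2\le3PS$. ∎

We shall show that sets of small deficiency have a difference violating (1). The first step is that a dense set has little Fisher information at a typical scale. Bounds on Fisher information in terms of message length are familiar from distributed estimation [1]. The version we need is proved in the Appendix.

**Lemma 2.** *Let $A\subseteq\{0,\dots,M-1\}^I$ have density at least $e^{-D}$, where $|I|\le K$. If $\ln\sigma$ is uniform on $[\frac14\ln M,\frac12\ln M]$, then*

$$\mathbb E_\sigma\sum_{i\in I}J_i(A,\sigma)\le\frac{4(D+4KM^{-1/4})}{\ln M}.$$

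The next lemma gives the alteration of a single round.

**Lemma 3.** *Suppose that $J_i(A,\sigma)\le\beta\le1$. There are jointly distributed $X,X'\in A$ and $G,G',W\in\mathbb R^I$ such that each of $G,G'$ is a standard Gaussian vector and*

$$X-X'=\sigma(e_i+G'-G+W),\qquad\mathbb E\|W\|_2^2\le4\beta .$$

*Proof.* Let $X_0$ be uniform on $A$, and let $G_0$ be an independent standard Gaussian. Let $u$ be the probability density of $X_0+\sigma G_0$, and put $v(y)=u(y-\sigma e_i)$. Then

$$\int(\sqrt u-\sqrt v)^2\le\sigma^2\int(\partial_i\sqrt u)^2\le\beta/4 .$$

So $Z=\int\sqrt{uv}$ is at least $1-\beta/8$. Put $w=\sqrt{uv}/Z$. Jensen's inequality gives

$$\mathrm{KL}(w\|u)\le\ln\int\frac{w^2}u=-2\ln Z\le\beta/2,$$

and the same bound holds for $\mathrm{KL}(w\|v)$.

Draw $Y$ from $w$. Draw $(X,V)$ from the conditional law of $(X_0,G_0)$ given $X_0+\sigma G_0=Y$. Draw $(X',V')$ from its conditional law given $X_0+\sigma G_0=Y-\sigma e_i$. Then

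$$X-X'=\sigma(e_i+V'-V).$$

If $Y$ were drawn from $u$, then $V$ would be standard Gaussian. If $Y$ were drawn from $v$, then $V'$ would be. By data processing, both $\mathrm{KL}(V\|G_0)$ and $\mathrm{KL}(V'\|G_0)$ are at most $\beta/2$.

By Talagrand's inequality, we can adjoin standard Gaussians $G,G'$ with $\mathbb E\|V-G\|_2^2\le\beta$ and $\mathbb E\|V'-G'\|_2^2\le\beta$. Take $W=(V'-G')-(V-G)$. ∎

We next control the overlaps between patterns. Let $b$ be uniform on a set $B\subseteq[Q]^K$. An item $(t,a)$ is *popular* if $\Pr[b_t=a]>2/Q$. Let $I(b)$ be the set of items selected by $b$ that are not popular. We shall hold the values of popular items fixed, much as one fixes coordinates to restore density in [5].

Suppose that some pairs $(b,t)\in B\times[K]$ have been declared *good*. An item $i=(t,a)$ is *usable* if there is a probability distribution on

$$B(i)=\{b\in B:\ b_t=a\text{ and }(b,t)\text{ is good}\}$$

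under which every item other than $i$ lies in $I(b)$ with probability at most $40/Q$.

**Lemma 4.** *Let $B$ have density at least $e^{-2\Delta^2K}$, where $\Delta\ge0$, and let $(b,t)$ be uniform on $B\times[K]$. Then $(t,b_t)$ is popular with probability at most $2\Delta$. The fraction of the $N$ items that are not usable is at most*

$$\Pr[(b,t)\text{ is not good}]+\tfrac15+3\Delta .$$

*Proof.* Let $a$ be uniform on $[Q]$ and independent of $(b,t)$. By the chain rule, the relative entropy of $(t,b_{<t},b_t)$ from $(t,b_{<t},a)$ is

$$\frac{K\ln Q-H(b)}K\le2\Delta^2 .$$

These triples are therefore within total variation distance $\Delta$. The same holds with $b_{>t}$ in place of $b_{<t}$. In particular, $(t,b_t)$ is within $\Delta$ of uniform. The probability of a popular item is at most twice its excess over $1/N$, which proves the first claim.

Suppose that $i$ is not usable and $B(i)\ne\emptyset$. The minimax theorem gives a probability measure $w_i$ on the items other than $i$ such that

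$$w_i(I(b))>40/Q\quad\text{for all }b\in B(i).$$

For all remaining items $i$, put $w_i=0$.

Split $I(b)\setminus\{(t,b_t)\}$ by rows into $I_{<t}$ and $I_{>t}$. These sets are determined by $b_{<t}$ and $b_{>t}$ respectively. If $(b,t)$ is good and $(t,b_t)$ is not usable, then $w_{(t,b_t)}$ gives one of the two sets weight more than $20/Q$.

Every item lies in $I(b)$ with probability at most $2/Q$. Since $(t,a)$ is independent of $b$, we get $\mathbb E\,w_{(t,a)}(I_{<t})\le2/Q$. Markov's inequality and the total variation bound give

$$\Pr[w_{(t,b_t)}(I_{<t})>20/Q]\le\tfrac1{10}+\Delta .$$

The same holds for $I_{>t}$. So $(t,b_t)$ is unusable with probability at most $\Pr[(b,t)\text{ is not good}]+\frac15+2\Delta$. Replacing $(t,b_t)$ by a uniform item costs another $\Delta$. ∎

We now combine the rounds. Put $\alpha=\max\{0,\frac1p-\frac12\}$ and $\eta_0=1/64000$.

**Lemma 5.** *Let $A_1,\dots,A_R$ have deficiency $D$, where $R\ge80$, and suppose that*

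$$\eta:=\frac{D/K+M^{-1/4}}{\ln M}\le\eta_0 .$$

*If $Q\ge2$, suppose also that $D\le K/5000$ and $R\ge Q\ln N$. Then there are a difference $z$ and an item $i$ with $z_i>0$ and*

$$\frac{\|z_{-i}\|_p}{z_i}\le C_1\Big(\frac{N^{1/p}}R+N^\alpha\sqrt{\eta/Q}\Big), \tag{2}$$

*where $C_1\ge1$ depends only on $p$.*

*Proof.* *Step 1: a common scale.* Let $B_j$ be the set of patterns $b$ whose fibre $\{x:(b,x)\in A_j\}$ has density at least $e^{-D_j}$. As $A_j$ has density $2e^{-D_j}$, the set $B_j$ has density at least $e^{-D_j}$. Define the popular items of round $j$, and the sets $I_j(b)$, with respect to $B_j$.

For $b\in B_j$, fix the values of the selected popular items to their most frequent joint setting in the fibre. This leaves a set

$$A_{j,b}\subseteq\{0,\dots,M-1\}^{I_j(b)}$$

of density at least $e^{-D_j}$. Choose $j$ uniformly from $[R]$ and then $b$ uniformly from $B_j$. By Lemma 2, there is a single $\sigma$ for which

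$$\mathbb E_{j,b}\ \frac1K\sum_{i\in I_j(b)}J_i(A_{j,b},\sigma)\le16\eta . \tag{3}$$

*Step 2: a common target.* Put $\beta=160\eta\le1/400$. Declare $(b,t)$ good in round $j$ if the item $i=(t,b_t)$ lies in $I_j(b)$ and $J_i(A_{j,b},\sigma)\le\beta$.

Lemma 4 applies to $B_j$ with $\Delta_j=0$ if $Q=1$, and with $\Delta_j=\sqrt{D_j/(2K)}$ otherwise. By concavity, the average of the $\Delta_j$ is at most $0.01$. By (3), Markov's inequality and the first claim of Lemma 4, the average fraction of pairs that are not good is at most $0.1+0.02$. The average fraction of unusable items is then at most $0.12+0.2+0.03<1/2$.

Hence some item $i$ is usable in $r\ge R/2$ rounds. Number these rounds $1,\dots,r$. In each other round, take $\omega_j=\omega_j'$ to be any element of $A_j$.

*Step 3: patterns with small overlap.* For $j\le r$, draw patterns $b^{(j)}$ independently from the distributions that make $i$ usable. Write $I_j=I_j(b^{(j)})$. The number of these sets containing a given item other than $i$ is a sum of independent indicators, with mean at most $40R/Q$. By the Chernoff bound, it exceeds $240R/Q$ with probability at most $2^{-240R/Q}$. For $Q\ge2$ this is less than $1/N$. We can therefore fix the patterns so that

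$$\text{every item other than $i$ lies in at most $240R/Q$ of the sets } I_j. \tag{4}$$

For $Q=1$, property (4) is automatic.

*Step 4: telescoping.* For each $j\le r$, apply Lemma 3 to $A_{j,b^{(j)}}$, obtaining $(X_j,X_j',G_j,G_j',W_j)$. Extend $X_j,X'_j,W_j$ by zero outside $I_j$. Extend $G_j$ and $G'_j$ to $\mathbb R^N$ by giving both the same fresh standard Gaussian coordinates outside $I_j$. The identity of Lemma 3 now holds in $\mathbb R^N$. Restoring the fixed popular values turns $X_j,X_j'$ into blocks of $A_j$ whose frequency vectors differ by $X_j-X'_j$.

Sample these tuples in order, drawing tuple $j\ge2$ from its conditional law given $G_j=G'_{j-1}$. Both $G_j$ and $G'_{j-1}$ are standard Gaussian in $\mathbb R^N$, so by induction each tuple keeps its law. We obtain the random difference

$$z=\sum_{j\le r}(X_j-X_j')=\sigma(re_i+\Gamma+W),\qquad\Gamma=G_r'-G_1,\quad W=\sum_{j\le r}W_j .$$

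The triangle inequality gives

$$\mathbb E|\Gamma_i|\le2,\qquad\mathbb E\|\Gamma\|_p=O(N^{1/p}),\qquad\mathbb E|\langle W,e_i\rangle|\le2r\sqrt\beta\le r/10 .$$

Each $W_j$ is supported on $I_j$. Applying (4) and Cauchy–Schwarz in each coordinate gives

$$\mathbb E\|W_{-i}\|_2^2\le\frac{240R}Q\sum_{j\le r}\mathbb E\|W_j\|_2^2\le\frac{960\beta R^2}Q .$$

None of these four estimates needs independence between rounds. By Markov's inequality, there is an outcome in which all four quantities are at most five times their bounds. In that outcome

$$z_i\ge\sigma(r/2-10)\ge\sigma R/8 .$$

Since $\|y\|_p\le N^\alpha\|y\|_2$ on $\mathbb R^N$, we also have

$$\|z_{-i}\|_p=O\big(\sigma N^{1/p}+\sigma RN^\alpha\sqrt{\eta/Q}\big).$$

This proves (2). ∎

*Proof (of Theorem 1(a) and (b)).* Since $S\ge1$, we may assume that $k$ exceeds any given constant depending on $p$. Put

$$N_0=\max\{k,(\epsilon^2k)^{p/(2p-2)}\}\ \text{ if }p>1,\qquad N_0=k\ \text{ if }p=1,$$

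and let $h=\epsilon N_0^{1/p}$. Then

$$\epsilon\sqrt k\le N_0^{1-1/p}. \tag{5}$$

For $p=1$, this is the bound $k\le\epsilon^{-2}$. The case $N_0>k$ occurs only for $1<p<2$, and then (5) is an equality. We also have

$$N_0\le n,\qquad h\le m,\qquad kh\le L. \tag{6}$$

If $N_0=k$, these follow from $k\le k_1$. Otherwise they follow from $N_0\le n_*$ and $kh=N_0^{2-1/p}/\epsilon$.

Fix $\eta_1=\min\{\eta_0,(18C_1)^{-2}\}$, and fix an integer $M_0\ge3$ with $M_0^{-1/4}\le\eta_1/2$.

*Case 1: $h<160M_0$.* Take $Q=R=1$, $M=2$ and $K=\lfloor\theta k\rfloor$. Since $\epsilon k^{1/p}\le h$, a small enough constant $0<\theta\le1/2$ ensures that $4\epsilon K^{1/p}<1$. Lemma 1 applies because $k\le\min\{n,L\}$.

A non-zero difference would have entries in $\{0,\pm1\}$, and so would violate (1). Hence $A_1$ has one element, and $3PS\ge D\ge K\ln2$.

*Case 2: $h\ge160M_0$.* Fix a constant $0<\theta\le1/2$ with $8C_1M_0\theta^{1/p}\le1/3$, and take

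$$M=M_0,\qquad K=\lfloor\theta k\rfloor,\qquad Q=\lfloor N_0/k\rfloor,\qquad R=\lfloor h/M\rfloor .$$

Then $N\le\theta N_0$, $Q\ge N_0/(2k)$ and $R\ge h/(2M)\ge80$. Lemma 1 applies by (6).

Suppose that $3PS\le\eta_1K/2$. Then $\eta\le\eta_1$ and $D\le K/5000$. If $Q\ge2$, then $p>1$ and (5) is an equality. As $N_0\ge k$ is large, this gives

$$\frac RQ\ge\frac{hk}{2MN_0}=\frac{\sqrt k}{2M}\ge\frac{N_0^{1-1/p}}{2M}\ge\ln N .$$

So Lemma 5 applies. Moreover $\epsilon N^\alpha/\sqrt Q\le\sqrt2$. This is immediate for $p\ge2$, and for $p<2$ the left side is at most $\epsilon\sqrt{2k}\,N_0^{1/p-1}$, which is at most $\sqrt2$ by (5). Combining (1) and (2),

$$1\le4\epsilon C_1\Big(\frac{N^{1/p}}R+N^\alpha\sqrt{\eta/Q}\Big)\le8C_1M\theta^{1/p}+6C_1\sqrt{\eta_1}\le\frac23 .$$

This contradiction shows that $PS=\Omega(k)$. ∎

*Proof (of the lower bounds in Theorem 2).* Let $C_2=\max\{80,\lceil4C_1\rceil\}$, and take

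$$Q=1,\qquad K=N=n,\qquad R=C_2n,\qquad M=\lceil\mu^{4/7}\rceil\ge n^4 .$$

We may assume that $\mu\ge(4C_2)^7$, since otherwise $\Phi\log\mu$ is bounded. Then $2RKM\le4C_2\mu^{6/7}\le\mu$, so Lemma 1 applies.

If $\eta\le\eta_0$, then (1) and (2) give $1\le\frac12+4C_1\epsilon n^\alpha\sqrt\eta$. Since $\epsilon^2n^{2\alpha}\le n/\Phi$, it follows that $\eta=\Omega(\Phi/n)$. This conclusion also holds if $\eta>\eta_0$, because $\Phi\le n$. Therefore

$$3PS+1\ge D+nM^{-1/4}=\eta n\ln M=\Omega(\Phi\log\mu).\qquad∎$$

## 4 Upper Bound

Kamath, Price and Woodruff [9] combine Misra–Gries summaries with exact sparse recovery. We follow their plan. When $p<2$, it can be cheaper to treat the sparse case with a deterministic $\ell_1$ sketch, as Woodruff and Zhou [14] do in their randomized, adversarially robust algorithm. We first recall that sketch.

**Lemma 6 ([12]).** *For $0<\xi\le1/2$, a deterministic algorithm with $O(\xi^{-2}\log n)$ counters achieves $\|\hat f-f\|_\infty\le\xi\|f\|_1$. If $n\le\xi^{-d}$ for an integer $d$, then $O(d^2\xi^{-2})$ counters suffice. Each counter is the sum of $f$ over a fixed subset of $[n]$.*

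*Proof.* Give the items words of length $\ell$ over $q$ symbols, any two agreeing in at most $\xi\ell$ positions. For each position and symbol, keep the total frequency of the items having that symbol there. The average of the $\ell$ counters of item $i$ is within $\xi\|f\|_1$ of $f_i$.

A random code shows that $q=O(1/\xi)$ and $\ell=O(\xi^{-1}\log n)$ are possible. For the second claim, use the value tables of polynomials of degree less than $d$ over a prime field of size $q=\ell\in[d/\xi,2d/\xi]$. ∎

*Proof (of Theorem 1(c)).* Put $g=\min\{m,L/k\}$ and $s=\min\{n,L,(2g/\epsilon)^p\}$. We maintain two estimates.

The *coarse* estimate $c$ always satisfies $\|c-f\|_\infty\le g$. If $g=m$, take $c=0$. Otherwise run one Misra–Gries summary [11] with $\lceil k\rceil$ counters on the insertions, and another on the deletions. Each underestimates every count by an amount between $0$ and $L/k$, so their difference serves as $c$. In this case $L<km\le nm$, so the summaries use $O(k\log(nm))$ bits.

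The *fine* estimate $y$ satisfies $\|y-f\|_\infty\le\epsilon\|f\|_p$ whenever $f$ has at most $s$ non-zero entries. There are two cases.

- Suppose that $k=k_1$. Then $s\le2^pk$. This is immediate if $k$ is one of the first three terms of $k_1$. If it is the fourth, then $(L/(k\epsilon))^p=k$. Choose a prime $q>\max\{n,2m\}$ with $q=O(n+m)$, and keep $\sum_if_i\,i^j\bmod q$ for $0\le j<2\lfloor s\rfloor$. By the Vandermonde determinant, these sums determine any $f\in[-m,m]^n$ with at most $s$ non-zero entries. They occupy $O(k\log(nm))$ bits.

- Suppose that $k<k_1$, so that $p<2$ and $k=\epsilon^{-2}n_*^{2-2/p}$. Then $s\le2^pn_*$. This is immediate if $n_*$ is one of its first two terms. If it is the third, then $(L/(k\epsilon))^p=n_*$. A vector with at most $s$ non-zero entries therefore satisfies
$$\|f\|_1\le s^{1-1/p}\|f\|_p\le2\epsilon\sqrt k\,\|f\|_p .$$
Use Lemma 6 with $\xi=1/(2\sqrt k)$. It needs $O(k\log n)$ counters of $O(\log(nm))$ bits, and only $O(k)$ counters if $n\le k^{O(1)}$.

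Output as $\hat f_i$ the point of $[c_i-g,c_i+g]$ nearest to $y_i$. This interval contains $f_i$, so

$$|\hat f_i-f_i|\le\min\{2g,|y_i-f_i|\}.$$

If $\epsilon\|f\|_p\ge2g$, the first bound suffices. Otherwise the integer vector $f$ has at most $\min\{n,L,\|f\|_p^p\}\le s$ non-zero entries, and the second bound suffices. ∎

*Proof (of the upper bound in Theorem 2).* All frequencies lie in $[-\mu,\mu]$. If $\Phi=n$, store $f$. Otherwise apply Lemma 6 with $\xi=\epsilon n^{1/p-1}$ and $d=\lceil p/(p-1)\rceil$. This uses $O(\Phi)$ counters of $O(\log\mu)$ bits, and the error is at most $\xi\|f\|_1\le\epsilon\|f\|_p$. ∎

Outside the range where Theorem 2 is tight, we have not closed the logarithmic gap in Theorem 1.

## A Proofs

*Proof (of Lemma 2).* Let $d=|I|$. The case $d=0$ is trivial. Let $X$ be uniform on $A$, and write $H_\sigma=H(X+\sigma G)$.

The $N(0,\sigma^2)$ probability density $\varphi_\sigma$ is unimodal. Hence, for every real $y$,

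$$\sum_{x\in\mathbb Z}\varphi_\sigma(y-x)\le1+\varphi_\sigma(0)\le1+1/\sigma .$$

The probability density of $X+\sigma G$ is thus at most $(1+1/\sigma)^d/|A|$ everywhere. At $\sigma_0=M^{1/4}$ this gives

$$H_{\sigma_0}\ge d\ln M-D-dM^{-1/4}.$$

Now put $\sigma_1=M^{1/2}$ and $\tau=M^{3/4}$. Consider the probability density

$$\rho(y)=\frac{\exp(-\operatorname{dist}(y,[0,M])/\tau)}{M+2\tau}$$

on $\mathbb R$. Entropy is at most cross-entropy, so each coordinate satisfies

$$H(X_i+\sigma_1G_i)\le-\mathbb E\ln\rho(X_i+\sigma_1G_i)\le\ln(M+2\tau)+\frac{\sigma_1}\tau\le\ln M+3M^{-1/4}.$$

By subadditivity, $H_{\sigma_1}-H_{\sigma_0}\le D+4KM^{-1/4}$. By de Bruijn's identity, the left side is the integral of $\sum_iJ_i(A,\sigma)$ with respect to $\ln\sigma$, over an interval of length $\frac14\ln M$. Dividing by this length proves the lemma. ∎
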